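# On the classification of equivalent risk constraints in non-concave optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Stadje and Zhang showed that four regulatory constraints, among them Value-at-Risk (VaR), can be calibrated so that a surplus-driven company chooses the same terminal wealth under each. We extend this result to a classification of all law-invariant constraints on the debt holders' payoff, convex or not. Each such constraint yields the same surplus and default event as a single VaR constraint, and no larger probability of zero wealth. Two of them have a common optimal wealth in every market if and only if they have the same closed convex hull. We identify all convex risk measures and all weighted VaRs that always lead to a VaR solution. The only coherent one is Average Value-at-Risk. For general non-concave utilities, we also give a necessary and sufficient condition for first- and second-order dominance constraints to be equivalent.

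**Keywords:** Value-at-Risk, Expected Shortfall, Law-invariant risk measures, Non-concave optimization, Equivalence

## 1 Introduction

A standard way to assess a risk-based regulation is to add it to an expected utility problem and examine the optimal wealth. When the utility is concave, the choice of risk measure matters. Value-at-Risk (VaR) and shortfall constraints produce different tails [1], and weighted VaR and stochastic dominance constraints produce further patterns [18, 20].

Limited liability and option-type pay make the objective non-concave and encourage gambling [2]. Such problems have been solved under a VaR constraint [6, 13, 14] and under an Average Value-at-Risk (AVaR) constraint [21]. Chen, Stadje and Zhang [3] consider a company that maximizes the expected utility of its surplus. They prove that VaR, Expected Shortfall, Expected Discounted Shortfall and AVaR lead to the same optimal wealth, provided the regulatory threshold does not exceed a tangent point $\widehat D$. Their proof compares four explicit solutions, so it does not say which other constraints behave in this way. They close by asking which risk measure would do better.

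In this work we replace the list of four constraints by necessary and sufficient conditions. By a *default constraint* we mean any closed, monotone, law-invariant requirement on the debt holders' payoff. Our results are as follows.

1. Every default constraint gives the same surplus, default event and market value of debt as one VaR constraint. Its probability of zero wealth is strictly smaller, unless the two optimal wealths coincide (Theorem 1).
2. Two default constraints are equivalent in every market if and only if their closed convex hulls agree (Theorem 2). The Expected Shortfall constraint is the closed convex hull of the VaR constraint.
3. For a general utility, first- and second-order dominance over a benchmark are equivalent if and only if a chord condition holds (Theorem 3). A two-point benchmark recovers the equivalence of [3] on its whole range and shows that this range is exact.
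4. We determine the convex risk measures and the weighted VaRs that always lead to a VaR solution (Theorem 4). AVaR is the only coherent one. Every other law-invariant coherent risk measure therefore gives, in some market, a strictly smaller probability of zero wealth than VaR at the same surplus. In this sense we answer the question of [3].

Two ingredients come from earlier work. Separating the solvent states from the default states is due to Jin and Zhou [10]. De Franco and Tankov [5] applied this idea to convex risk measures of the shortfall, with wealth unbounded below, and our Proposition 2 adapts their argument. Proposition 1 is a version of the solution of Hu and Liu [9] under first-order dominance. For second-order dominance with an S-shaped utility, they give a numerical method with no guarantee of optimality. Theorem 3 solves that problem for bounded benchmarks below the reference point. Axiomatic characterizations of VaR and AVaR appear in [8, 19], whereas ours is in terms of the investment that a risk measure induces.

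Section 2 sets up the model, and Section 3 recalls known solutions. Section 4 solves the problem under an arbitrary default constraint. Section 5 contains the classification, and Section 6 concludes. The proofs are in the appendices.

## 2 The model

### 2.1 The financial market

Fix an atomless probability space $(\Omega,\mathcal F,\mathbb P)$. As in [3], a *market* is complete and is described by an integrable state price density $\xi>0$ with continuous distribution function $F_\xi$. A terminal wealth $X\ge0$ costs $\mathbb E[\xi X]$. Put
$$q_X(p)=\sup\{x:\mathbb P(X<x)\le p\},\qquad G_X(p)=\int_0^pq_X,\qquad Z=1-F_\xi(\xi),\qquad \kappa(p)=q_\xi(1-p).$$
Then $Z$ is uniform on $(0,1)$, $\xi=\kappa(Z)$, and $\kappa$ is strictly decreasing and left-continuous. Every positive integrable function with these two properties defines a market. We call a market *regular* if $\kappa$ is continuous and bounded away from $0$ and $\infty$.

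We use the Hardy–Littlewood inequality
$$\mathbb E[\xi X]\ge\int_0^1\kappa\, q_X. \tag{1}$$
When the right side is finite, equality holds if and only if $X=q_X(Z)$ [10, Appendix B].

### 2.2 The model setup with a regulatory constraint

The company owes $D>0$ at maturity. Debt holders receive $X\wedge D$, and the company evaluates $X$ through $u(X)=U((X-D)^+)$. The function $U$ is continuous on $[0,\infty)$, strictly increasing, strictly concave and $C^1$ on $(0,\infty)$, with $U(0)=0$, $U'(0+)=\infty$ and $U'(\infty)=0$. Write
$$I=(U')^{-1},\qquad \widetilde U(y)=\max_{x\ge0}\{U(x)-xy\},\qquad \Gamma(y)=D-\widetilde U(y)/y.$$
The function $\Gamma$ is continuous and increases strictly from $-\infty$ to $D$. The tangent point $\widehat D>D$ solves $u(x)=xu'(x)$. The ratio $u(x)/x$ is nondecreasing up to $\widehat D$ and strictly decreasing afterwards.

We only consider pairs $(U,\xi)$ with
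$$\mathbb E[\widetilde U(\lambda\xi)]<\infty\quad\text{for all }\lambda>0. \tag{2}$$
This holds if the market is regular or $U$ is bounded. It implies $\mathbb E[\xi I(\lambda\xi)]<\infty$, because $yI(y)\le2\widetilde U(y/2)$.

#### 2.2.1 The risk constraints

**Definition 1.** A *default constraint* is a nonempty set $\mathcal A$ of nonnegative random variables such that:

i) $\mathcal A$ is law-invariant and closed under convergence in probability;

ii) $X\in\mathcal A$ and $X'\ge X$ imply $X'\in\mathcal A$;

iii) $X\in\mathcal A$ implies $X\wedge D\in\mathcal A$.

Condition iii) is surplus invariance in the sense of [12]. Convexity is not required. We write $\overline{\mathrm{co}}\,\mathcal A$ for the closure in probability of the convex hull of $\mathcal A$.

For $L,\epsilon\ge0$, $\alpha\in[0,1]$ and a bounded benchmark $Y\ge0$, define the following sets of nonnegative wealths:
$$\begin{aligned}
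\mathrm{VaR}(L,\alpha)&=\{X:\mathbb P(X<L)\le\alpha\},\\
\mathrm{ESP}(L,\epsilon)&=\{X:\mathbb E[(L-X)^+]\le\epsilon\},\\
\mathrm{ESQ}(L,\epsilon)&=\{X:\mathbb E[\xi(L-X)^+]\le\epsilon\},\\
\mathrm{FSD}(Y)&=\{X:q_X\ge q_Y\},\\
\mathrm{SSD}(Y)&=\{X:\mathbb E[(t-X)^+]\le\mathbb E[(t-Y)^+]\text{ for all }t\}.
\end{aligned}$$
As in [3], ESP and ESQ stand for Expected Shortfall and Expected Discounted Shortfall. All these sets except ESQ are default constraints when $L\le D$ and $Y\le D$.

For bounded $X\ge0$, membership in $\mathrm{SSD}(Y)$ is equivalent to $G_X\ge G_Y$. If the means are also equal, then $X$ is smaller than $Y$ in convex order [7, Section 2.4]. The function $t\mapsto\mathbb E[(t-X)^+]$ is convex, is 1-Lipschitz and vanishes at $0$. Hence
$$\mathrm{FSD}(L\mathbf 1_{Z\ge\alpha})=\mathrm{VaR}(L,\alpha),\qquad \mathrm{SSD}(L\mathbf 1_{Z\ge\alpha})=\mathrm{ESP}(L,\alpha L). \tag{3}$$

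We keep the sign convention of [3], so that a larger value of a risk measure $R$ is safer. For $0<\ell<M$, put
$$\mathcal A_R(M,\ell)=\{X\ge0:R(X\wedge M)\ge\ell\}.$$
We consider two families of risk measures.

**Convex risk measures.** Here $R:L^\infty\to\mathbb R$ is law-invariant, monotone and concave, with $R(0)=0$ and $R(X+c)=R(X)+c$. It is *coherent* if it is also positively homogeneous. Such an $R$ is upper semicontinuous under bounded convergence in probability [11, 16] and monotone for second-order dominance [7, Section 4.5]. In particular $R(X)\le\mathbb E[X]$. The main example is
$$\mathrm{AVaR}_\alpha(X)=G_X(\alpha)/\alpha=\max_t\{t-\mathbb E[(t-X)^+]/\alpha\},\qquad0<\alpha\le1,$$
see [15]. We set $\mathrm{AVaR}_0=\operatorname{ess\,inf}$.

**Weighted VaR.** For a probability measure $\mu$ on $[0,1)$, let $w(a)=\mu([a,1))$ and
$$R_\mu(X)=\int q_X\,d\mu=\int_0^\infty w(\mathbb P(X<x))\,dx.$$
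Upper quantiles are upper semicontinuous, so $R_\mu$ has the same semicontinuity property.

In both families, $\mathcal A_R(D,\ell)$ is a default constraint.

#### 2.2.2 The optimization problem

**Problem $\mathcal A$.**
$$V_{\mathcal A}(x_0)=\sup\{\mathbb E[u(X)]:X\in\mathcal A,\ \mathbb E[\xi X]\le x_0\},\qquad\sup\emptyset=-\infty.$$
A *VaR solution* is a wealth that is optimal under some $\mathrm{VaR}(L,\alpha)$, for the given $U$, $D$, $\xi$ and $x_0$.

For a default constraint, the set $\mathcal Q_{\mathcal A}=\{q_X:X\in\mathcal A,\ X\le D\}$ is compact in $L^1(0,1)$ by Helly's theorem. Let $\mathcal K$ be the cone of nonnegative, nonincreasing, integrable functions on $(0,1)$. Define
$$\sigma_{\mathcal A}(k)=\min_{q\in\mathcal Q_{\mathcal A}}\int_0^1kq\quad(k\in\mathcal K),\qquad c_{\mathcal A}(b)=\sigma_{\mathcal A}(\kappa\mathbf 1_{(0,b)}),\qquad m_{\mathcal A}(b)=c_{\mathcal A}(b)+D\int_b^1\kappa.$$
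Thus $c_{\mathcal A}(b)$ is the least cost of an acceptable recovery when default occurs on $\{Z<b\}$. The map $\sigma_{\mathcal A}$ is $D$-Lipschitz in $L^1$, and $m_{\mathcal A}$ is continuous and nonincreasing. By (1), the least feasible initial wealth is $x^{\min}_{\mathcal A}=\sigma_{\mathcal A}(\kappa)=m_{\mathcal A}(1)$.

## 3 Review of existing solutions

For $L\le\widehat D$, it is shown in [3] that $\mathrm{VaR}(L,\alpha)$, $\mathrm{ESP}(L,\alpha L)$ and $\mathrm{ESQ}(L,L\int_0^\alpha\kappa)$ have a common optimal wealth
$$(D+I(\lambda\xi))\mathbf 1_{\xi<\xi_1}+L\mathbf 1_{\xi_1\le\xi<\xi_2},$$
where the middle region may be empty. The optimum under AVaR is an ESP optimum for an implicit threshold $L^*$. It therefore joins the other three when $L^*\le\widehat D$.

We also need the solution under first-order dominance, cf. [9, Theorem 1]. Appendix A contains a short proof for our setting.

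**Proposition 1.** *Let $0\le Y\le D$ and $x_0>\int_0^1\kappa q_Y$. Put*
$$X_\lambda=(D+I(\lambda\xi))\mathbf 1_{\Gamma(\lambda\xi)<q_Y(Z)}+q_Y(Z)\mathbf 1_{\Gamma(\lambda\xi)\ge q_Y(Z)}. \tag{4}$$
*There is $\lambda>0$ with $\mathbb E[\xi X_\lambda]=x_0$. For any such $\lambda$, the wealth $X_\lambda$ is the unique optimum under $\mathrm{FSD}(Y)$.*

## 4 Non-concave utility maximization under a default constraint

For $b\in[0,1]$ and $y\ge0$, let
$$W(b,y)=\inf_{\lambda>0}\Big\{\lambda y+\int_b^1\widetilde U(\lambda\kappa)\Big\}.$$
This is the largest expected utility of a surplus that costs at most $y$ and vanishes on $\{Z<b\}$.

**Proposition 2.** *Let $\mathcal A$ be a default constraint and $x_0>x^{\min}_{\mathcal A}$. Then*
$$V_{\mathcal A}(x_0)=\max\{W(b,x_0-m_{\mathcal A}(b)):m_{\mathcal A}(b)\le x_0\}>0. \tag{5}$$
*The optimal wealths are exactly*
$$X^*=(D+I(\lambda\xi))\mathbf 1_{Z\ge b}+q(Z)\mathbf 1_{Z<b}, \tag{6}$$
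*where $b<1$ attains (5), $q\in\mathcal Q_{\mathcal A}$ attains $c_{\mathcal A}(b)$, and $\int_b^1\kappa I(\lambda\kappa)=x_0-m_{\mathcal A}(b)$. Moreover, $V_{\mathcal A}(x_0)\to0$ as $x_0\downarrow x^{\min}_{\mathcal A}$.*

Our first main result says that the equity holders cannot distinguish any default constraint from a suitable VaR constraint.

**Theorem 1.** *Let $X^*$ be optimal under a default constraint $\mathcal A$, with $x_0>x^{\min}_{\mathcal A}$. There are $L\in[0,D]$ and $\alpha\in[0,1)$ such that $\mathrm{VaR}(L,\alpha)$ has a unique optimum $X^{VaR}$, and:*

*i) $X^*$ and $X^{VaR}$ have the same surplus $(X-D)^+$, the same default event $\{X<D\}$ and the same value of debt $\mathbb E[\xi(X\wedge D)]$;*

*ii) $X^*$ and $X^{VaR}$ are both optimal under $\mathrm{ESQ}(L,L\int_0^\alpha\kappa)$;*

*iii) $\mathbb P(X^*=0)\le\mathbb P(X^{VaR}=0)=\alpha$, with equality only if $X^*=X^{VaR}$.*

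*If $\kappa$ is continuous, no other VaR solution has this surplus.*

Like $L^*$ in [3], the pair $(L,\alpha)$ depends on the data of the problem. For weighted VaR, the recovery in (6) can be made explicit.

**Corollary 1.** *Let (6) be optimal under $\mathcal A_{R_\mu}(D,\ell)$, and put $r=\ell-Dw(b)$. If $r\le0$, then $q=0$ on $[0,b)$. If $r>0$, then $q(p)=\nu([0,p])$ on $[0,b)$, where $\nu$ is a nonzero measure carried by the minimizers of*
$$\rho(a)=\frac{\int_a^b\kappa}{w(a)-w(b)}\in(0,\infty],\qquad0\le a<b.$$

**Example.** In a Black–Scholes market with nonzero risk premium, let $\mu$ have density proportional to $\kappa^2$. The density decreases, so $R_\mu$ is coherent; it is a Wang transform [17]. Since $1/\rho(a)$ is proportional to a weighted average of $\kappa$ over $(a,b)$, the only minimizer is $a=0$.

Define $b_0\in(0,1)$ by $Dw(b_0)=\ell$, and put $\bar x=D\int_{b_0}^1\kappa$. The same averaging gives $\bar x>\ell\,\mathbb E[\xi]\ge x^{\min}$. For $x^{\min}<x_0\le\bar x$, the budget forces $b>b_0$, so $r>0$. Every optimum is then of the form
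$$X^*=(D+I(\lambda\xi))\mathbf 1_{Z\ge b}+\frac{\ell-Dw(b)}{1-w(b)}\mathbf 1_{Z<b}.$$
This constraint permits zero wealth with probability up to $b_0$, yet a company with such initial wealth never chooses it.

## 5 Equivalence among risk constraints

### 5.1 The equivalence classes

**Theorem 2.** *Let $\mathcal A$ and $\mathcal B$ be default constraints.*

*i) Fix a market. Then $V_{\mathcal A}=V_{\mathcal B}$ for every utility $U$ if and only if $c_{\mathcal A}=c_{\mathcal B}$. In that case the two problems have the same optimal surpluses.*

*ii) Fix $U$. The following are equivalent:*

- *(a) $\overline{\mathrm{co}}\,\mathcal A=\overline{\mathrm{co}}\,\mathcal B$.*
- *(b) In every market $x^{\min}_{\mathcal A}=x^{\min}_{\mathcal B}$, and for every larger $x_0$ the two problems have a common optimal wealth.*
- *(c) In every regular market, $V_{\mathcal A}(x_0)=V_{\mathcal B}(x_0)$ for all $x_0>\max(x^{\min}_{\mathcal A},x^{\min}_{\mathcal B})$.*

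By Lemma B.1, $\overline{\mathrm{co}}\,\mathcal A$ is itself a default constraint. Each equivalence class therefore contains exactly one convex constraint, and every optimum under $\mathcal A$ remains optimal under $\overline{\mathrm{co}}\,\mathcal A$. The lemma also gives the classical identity $\overline{\mathrm{co}}\,\mathrm{FSD}(Y)=\mathrm{SSD}(Y)$. By (3), $\mathrm{ESP}(L,\alpha L)$ is the closed convex hull of $\mathrm{VaR}(L,\alpha)$.

### 5.2 Higher thresholds and general utilities

In this subsection we replace $u$ by any continuous nondecreasing $v:[0,\infty)\to[0,\infty)$ that grows at most linearly and does not attain its supremum. Condition (2) is not needed.

**Theorem 3.** *For bounded $Y\ge0$, the following are equivalent:*

- *(a) $v(\theta s+(1-\theta)t)\le\theta v(s)+(1-\theta)v(t)$ for all $s,t$ in the support of $Y$ and all $\theta\in[0,1]$.*
- *(b) $\mathrm{FSD}(Y)$ and $\mathrm{SSD}(Y)$ give the same value in every market and for every $x_0$.*

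*If these conditions hold and the value is finite, the two problems have the same set of optimal wealths. If moreover $Y=L\mathbf 1_{Z\ge\alpha}$ with $L>0$ and $0<\alpha<1$, these wealths are also optimal under $\mathrm{ESQ}(L,L\int_0^\alpha\kappa)$.*

**Remark 1.**

i) For $v=u$ and this two-point benchmark, (a) holds exactly when $L\le\widehat D$. This is the equivalence of VaR, ESP and ESQ from [3], together with a converse.

ii) If $v$ is S-shaped, (a) holds for every benchmark below the reference point. The second-order problem of [9] then has the explicit solution of the first-order one.

iii) Theorem 2 ii) fails for constraints on $X\wedge M$ with any $M>D$. Indeed, if $Y$ takes two values in $(D,M]$, then (a) fails for $u$, although $\mathrm{SSD}(Y)=\overline{\mathrm{co}}\,\mathrm{FSD}(Y)$.

### 5.3 The risk measures equivalent to Value-at-Risk

Fix $U$. We say that a default constraint *reduces to VaR* if, in every market and for every $x_0>x^{\min}$, some optimal wealth is a VaR solution. Let $\mathcal A^\circ$ be the union of all sets $\mathrm{VaR}(L,\alpha)$ with $L\le D$ that are contained in $\mathcal A$.

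**Theorem 4.**

*i) A default constraint $\mathcal A$ reduces to VaR if and only if $\overline{\mathrm{co}}\,\mathcal A=\overline{\mathrm{co}}\,\mathcal A^\circ$. It suffices to test regular markets.*

*ii) Let $R$ be a convex risk measure. Then $\mathcal A_R(D,\ell)$ reduces to VaR for all $D>0$ and all $\ell\in(0,D)$ if and only if*
$$R(X)=\max_{t\in\mathbb R}\big\{t-\beta\big(\mathbb E[(t-X)^+]\big)\big\} \tag{7}$$
*for a convex, lower semicontinuous $\beta:[0,\infty)\to[0,\infty]$ with $\beta(0)=0$ and $\beta(\epsilon)\ge\epsilon$. A coherent $R$ has this property if and only if $R=\mathrm{AVaR}_\alpha$ for some $\alpha\in[0,1]$.*

*iii) Fix $D$. Then $\mathcal A_{R_\mu}(D,\ell)$ reduces to VaR for all $\ell\in(0,D)$ if and only if $w$ is concave on $\{w>0\}$.*

*iv) If $R$ is of the form (7), or $R=R_\mu$ with $w$ concave on $\{w>0\}$, then for $0<\ell<M\le\widehat D$ every optimum under $\mathcal A_R(M,\ell)$ is a VaR solution.*

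**Remark 2.**

i) Part iii) covers $\mu=\delta_\alpha$ (VaR), the uniform law on $[0,\alpha]$ (AVaR) and the uniform law on $[\alpha',\alpha]$ (Range VaR [4]). It also covers all mixtures of these with a common $\alpha$.

ii) An optimum under the untruncated AVaR constraint with $L^*\le\widehat D$ lies in the smaller set $\mathcal A_{\mathrm{AVaR}_\alpha}(\widehat D,\ell)$, and is optimal there. So part iv) includes the AVaR equivalence of [3].

Theorems 1 and 4 together give the following comparison.

**Corollary 2.** *Let $R$ be coherent and not an AVaR. Then there are $D$, $\ell$, a regular market and $x_0>x^{\min}$ with the following property: every optimum under $\mathcal A_R(D,\ell)$ has a strictly smaller probability of zero wealth than the VaR solution with the same surplus.*

## 6 Conclusion

The equivalence found in [3] has two parts. The equivalence of the equity holders' payoffs holds for every default constraint. The equivalence of the whole terminal wealth is governed by the closed convex hull of the constraint, and among coherent risk measures it singles out AVaR. At a given surplus, VaR and the constraints that reduce to it allow the largest probability of zero wealth. Our classification concerns complete markets, and it does not cover general constraints that also restrict the surplus.

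## Appendix A. The optimal solutions

We use the following fact for both $u$ and $v$.

**(N)** *Under a monotone constraint, an optimum with finite value exhausts the budget.*

To see this, choose $K$ with $\mathbb P(X\le K)>0$ and $N$ with $v(N)>v(K)$. Any unused budget can raise $X$ to $N$ on a small part of $\{X\le K\}$, which increases the expected utility.

**Proof of Proposition 1.** Let $z\in[0,D]$ and $y>0$. On $[z,D]$, the function $u(x)-yx$ has its unique maximum $-yz$ at $z$. On $[D,\infty)$, it has its unique maximum $-y\Gamma(y)$ at $D+I(y)$. The function $\Gamma(\lambda\kappa)-q_Y$ is strictly decreasing, so it vanishes at most once. Hence $X_\lambda=f_\lambda(Z)$, where for almost every $p$ the value $f_\lambda(p)$ is the unique maximizer of $u(x)-\lambda\kappa(p)x$ over $x\ge q_Y(p)$.

By dominated convergence, $\int\kappa f_\lambda$ is continuous in $\lambda$ and tends to $\int\kappa q_Y$ as $\lambda\to\infty$. By Fatou's lemma it tends to $\infty$ as $\lambda\to0$. So it equals $x_0$ for some $\lambda$.

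For such a $\lambda$ and any feasible $X$,
$$\mathbb E[u(X)]\le\mathbb E[u(X_\lambda)]+\lambda\Big(\int_0^1\kappa q_X-x_0\Big)\le\mathbb E[u(X_\lambda)].$$
Equality forces $q_X=f_\lambda$ a.e. and equality in (1). Thus $X=X_\lambda$. ∎

**Proof of Proposition 2.** Write $m=m_{\mathcal A}$. For $b<1$ and $y>0$, the infimum defining $W$ is attained at the unique $\lambda$ with $\int_b^1\kappa I(\lambda\kappa)=y$. Pointwise maximization shows that $s=I(\lambda\kappa)$ is the unique maximizer of $\int_b^1U(s)$ subject to $\int_b^1\kappa s\le y$, with value $W(b,y)$. In particular, $W(b,\cdot)$ is strictly increasing for $b<1$.

We also have $W(b,0)=W(1,y)=0$. As an infimum of continuous functions, $W$ is upper semicontinuous, so the maximum in (5) exists. It is positive, because $m(b)<x_0$ for $b$ close to $1$.

Let $X$ be feasible, and put $b=\mathbb P(X\le D)$ and $q=q_X\wedge D\in\mathcal Q_{\mathcal A}$. By (1),
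$$x_0\ge\mathbb E[\xi X]\ge\int_0^b\kappa q+\int_b^1\kappa q_X\ge m(b)+\int_b^1\kappa\,(q_X-D). \tag{8}$$
Hence $\mathbb E[u(X)]\le W(b,x_0-m(b))$. Conversely, (6) dominates $q(Z)\in\mathcal A$, costs $x_0$ and attains this bound. This proves (5).

If $X$ is optimal, then $b$ attains (5), every inequality in (8) is an equality, and $q_X-D=I(\lambda\kappa)$ a.e. on $(b,1)$. Therefore $X$ has the form (6). Finally, $V_{\mathcal A}(x_0)\le W(0,x_0-x^{\min}_{\mathcal A})$, which tends to $0$ by upper semicontinuity. ∎

**Proof of Theorem 1.** Write $X^*$ as in (6), and put $Y=X^*\wedge D$. Then $X^*\in\mathrm{FSD}(Y)\subset\mathcal A$ and $\int\kappa q_Y<x_0$. So $X^*$ is the wealth (4). The multipliers in (4) and (6) agree, as one sees on $\{X^*>D\}$. Consequently,
$$q(p)\le\Gamma(\lambda\kappa(p))\quad\text{for a.e. }p<b. \tag{9}$$

If $b=0$, take $L=D$ and $\alpha=0$. Then $\mathrm{FSD}(Y)=\mathrm{VaR}(D,0)=\mathrm{ESQ}(D,0)$, and i)–iii) hold with $X^{VaR}=X^*$.

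Now let $b>0$, and put $L=\Gamma(\lambda\kappa(b))$. By (9) and the left-continuity of $\kappa$,
$$0\le q(b-)\le L<D. \tag{10}$$
Choose $\alpha\in[0,b]$ with $L\int_\alpha^b\kappa=\int_0^b\kappa q$, taking $\alpha=b$ if $L=0$. Set
$$X^{VaR}=(D+I(\lambda\xi))\mathbf 1_{Z\ge b}+L\mathbf 1_{\alpha\le Z<b}.$$
This wealth costs $x_0$. Since $\Gamma(\lambda\kappa)>L$ on $(0,b)$ and $\Gamma(\lambda\kappa)<L$ on $(b,1)$, it equals (4) for the benchmark $L\mathbf 1_{Z\ge\alpha}$. By (3) and Proposition 1, it is the unique optimum under $\mathrm{VaR}(L,\alpha)$. Part i) follows.

For ii), consider the Lagrangian
$$u(x)-\lambda\xi x-\lambda\xi(L-x)^+=u(x)-\lambda\xi\,(x\vee L).$$
On $\{Z<b\}$ it is maximized by every $x\in[0,L]$, and on $\{Z>b\}$ by $D+I(\lambda\xi)$. By (10), both wealths maximize it pointwise. Both satisfy the budget and the ESQ constraint with equality, so both are optimal.

For iii), the case $L=0$ gives $X^*=X^{VaR}$. If $L>0$, let $a=\mathbb P(X^*=0)$. Then
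$$L\int_\alpha^b\kappa=\int_a^b\kappa q\le L\int_a^b\kappa.$$
Hence $a\le\alpha$, with equality only if $q=L$ on $(\alpha,b)$.

Finally, let $\kappa$ be continuous, and let $X'$ be optimal under $\mathrm{VaR}(L',\alpha')$ with the same surplus. By (N), its recovery costs $\int_0^b\kappa q$. If this cost is zero, then $X'=X^{VaR}$. Otherwise $L'\le D$, since for $L'>D$ the recovery could be cancelled at no loss, contradicting (N). Proposition 1 then applies to $X'$ with the same $\lambda$, and $\alpha'<b$. Thus $\Gamma(\lambda\kappa)-L'$ changes sign at $b$. Continuity gives $L'=L$, and the budget gives $\alpha'=\alpha$. ∎

**Proof of Corollary 1.** On $[0,b)$, the function $q$ minimizes $\int_0^b\kappa q$ among nondecreasing right-continuous functions with values in $[0,D]$ and $\int_{[0,b)}q\,d\mu\ge r$. The case $r\le0$ is immediate.

Let $r>0$. The problem is convex, and $q(b-)<D$ by (10). So $q$ is also minimal among all bounded competitors, without the cap $D$. Comparing with the functions $\frac{r}{w(a)-w(b)}\mathbf 1_{[a,b)}$ gives
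$$r\inf\rho\ge\int_0^b\kappa q=\int\Big(\int_a^b\kappa\Big)\nu(da)\ge\inf\rho\int(w(a)-w(b))\,\nu(da)\ge r\inf\rho.$$
Hence $\rho=\inf\rho$ holds $\nu$-a.e. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Lemma B.1.** *For a default constraint $\mathcal A$,*
$$\overline{\mathrm{co}}\,\mathcal A=\Big\{X\ge0:\int_0^1k\,q_{X\wedge D}\ge\sigma_{\mathcal A}(k)\text{ for all bounded }k\in\mathcal K\Big\}.$$
*This set is a default constraint with the same function $\sigma$. In particular, $\overline{\mathrm{co}}\,\mathcal A=\overline{\mathrm{co}}\,\mathcal B$ if and only if $\sigma_{\mathcal A}=\sigma_{\mathcal B}$.*

**Proof.** Call the right side $\mathcal H$. For $\zeta\in L^\infty_+$, put $k_\zeta(p)=q_\zeta(1-p)$. The Hardy–Littlewood inequality gives $\mathbb E[\zeta X]\ge\int k_\zeta q_X$. On an atomless space, equality is reached by replacing either variable with a suitable one of the same law [7, Section 4.5 and Appendix A.3]. Hence $\inf_{X\in\mathcal A}\mathbb E[\zeta X]=\sigma_{\mathcal A}(k_\zeta)$, and
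$$\mathcal H=\{X\ge0:\mathbb E[\zeta(X\wedge D)]\ge\sigma_{\mathcal A}(k_\zeta)\text{ for all }\zeta\in L^\infty_+\}.$$
The two descriptions show that $\mathcal H$ is a convex default constraint containing $\mathcal A$, with $\sigma_{\mathcal H}=\sigma_{\mathcal A}$.

Let $X\in\mathcal H$. Suppose some $\zeta\in L^\infty$ satisfies $\mathbb E[\zeta(X\wedge D)]<\inf_{X'\in\mathcal A\cap L^1}\mathbb E[\zeta X']$. Monotonicity of $\mathcal A$ forces $\zeta\ge0$, which contradicts $X\in\mathcal H$. By the Hahn–Banach theorem, $X\wedge D$ is therefore an $L^1$-limit of convex combinations from $\mathcal A$. Adding $(X-D)^+$ to every term gives $X\in\overline{\mathrm{co}}\,\mathcal A$. ∎

The proof does not involve $u$, so $D$ may be replaced by any cap $M$. For $\mathcal A=\mathrm{FSD}(Y)$ with $Y\le M$, we have $\sigma_{\mathcal A}(k)=\int kq_Y$. The hull is then $\{X\ge0:G_{X\wedge M}\ge G_Y\}=\mathrm{SSD}(Y)$.

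**Proof of Theorem 2.** i) If $c_{\mathcal A}=c_{\mathcal B}$, then Proposition 2 gives the same value and the same optimal pairs $(b,\lambda)$. At $x_0=x^{\min}$, the surplus is zero by (8).

Suppose $c_{\mathcal A}\ne c_{\mathcal B}$. By continuity, and after exchanging $\mathcal A$ and $\mathcal B$ if necessary, there are $b<b'<1$ and $x_0$ with $m_{\mathcal A}(b)<x_0<m_{\mathcal B}(b')$. Take $U_n(x)=\sqrt{nx}/(1+\sqrt{nx})$. By (8), every wealth feasible for $\mathcal B$ has $\mathbb P(X\le D)>b'$, so $V_{\mathcal B}(x_0)\le1-b'$. Under $\mathcal A$, a constant surplus $s>0$ is affordable on $\{Z\ge b\}$. Hence $V_{\mathcal A}(x_0)\ge(1-b)U_n(s)>1-b'$ for large $n$.

ii) The implication (b)⇒(c) is clear.

(c)⇒(a). Suppose the hulls differ. The functions $\kappa$ of regular markets are $L^1$-dense in $\mathcal K$. By Lemma B.1, some regular market has, say, $x^{\min}_{\mathcal A}<x^{\min}_{\mathcal B}$. As $x_0\downarrow x^{\min}_{\mathcal B}$, Proposition 2 gives $V_{\mathcal B}(x_0)\to0$, while $V_{\mathcal A}(x_0)\ge V_{\mathcal A}(x^{\min}_{\mathcal B})>0$. This contradicts (c).

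(a)⇒(b). We have $\sigma_{\mathcal A}=\sigma_{\mathcal B}$, so both problems have the same $x^{\min}$ and the same maximizers in (5). Fix a maximizer $b$. It remains to find one $q\in\mathcal Q_{\mathcal A}\cap\mathcal Q_{\mathcal B}$ that attains $c_{\mathcal A}(b)$.

Let $k_0=\kappa\mathbf 1_{(0,b)}$ and $k_n=\mathbf 1_{(0,r_n)}$, where $(r_n)_{n\ge1}$ enumerates the rationals in $(0,1]$. Minimize $\int k_0q$ over $\mathcal Q_{\mathcal A}$, then minimize $\int k_1q$ over the set of minimizers, and so on. These nested compact sets have a common element $q_{\mathcal A}$. Define $q_{\mathcal B}$ in the same way.

Put $T_n(q)=(\int k_0q,\dots,\int k_nq)$. The vector $T_n(q_{\mathcal A})$ is the lexicographic minimum of the compact set $T_n(\mathcal Q_{\mathcal A})$. The vectors that are lexicographically at least a given vector form a convex set, stable under adding $\mathbb R^{n+1}_+$. So $T_n(q_{\mathcal A})$ is also the lexicographic minimum of the closed convex set
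$$\mathrm{co}\,T_n(\mathcal Q_{\mathcal A})+\mathbb R^{n+1}_+=\Big\{z:\sum_it_iz_i\ge\sigma_{\mathcal A}\Big(\sum_it_ik_i\Big)\text{ for all }t\in\mathbb R^{n+1}_+\Big\}.$$
This set is the same for $\mathcal B$. Thus $T_n(q_{\mathcal A})=T_n(q_{\mathcal B})$ for all $n$, and $q_{\mathcal A}=q_{\mathcal B}$. ∎

**Proof of Theorem 3.** Let $\Sigma$ be the support of $Y$, and put $M=\max\Sigma$. We use the identity
$$v(x)=v(x\wedge M)+v(x\vee M)-v(M). \tag{11}$$

*Step 1: (a) implies (b).* Let $X\in\mathrm{SSD}(Y)$ be affordable. Put $q=q_{X\wedge M}$, $G=G_{X\wedge M}$ and $r=\mathbb P(X<M)$. Since $X\wedge M\in\mathrm{SSD}(Y)$, we have $G\ge G_Y$ and $q\ge\min\Sigma$.

The continuous function $\Phi(b)=G_Y(b)+M(1-b)$ satisfies $\Phi(0)\ge G(1)\ge\Phi(r)$. Choose $b\le r$ with $\Phi(b)=G(1)$, and set
$$\bar q=q_Y\mathbf 1_{[0,b)}+M\mathbf 1_{[b,1)},\qquad \bar X=\bar q(Z)+(q_X(Z)-M)^+.$$
Then $\bar X\in\mathrm{FSD}(Y)$. Because $b\le r$, we have $\bar X\wedge M=\bar q(Z)$, and $\bar X\vee M$ has the law of $X\vee M$.

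Let $\bar G(p)=\int_0^p\bar q$. For $p\le b$, we have $\bar G(p)=G_Y(p)\le G(p)$. For $p\ge b$, we have $\bar G(p)=G(1)-M(1-p)\le G(p)$, with equality at $p=1$. So $q(Z)$ is smaller than $\bar q(Z)$ in convex order.

Let $\varphi$ be the lower convex envelope of $v|_\Sigma$ on $[\min\Sigma,M]$. By (a), $\varphi\ge v$ on this interval, with equality on $\Sigma$. Since $\bar q$ takes values in $\Sigma$,
$$\int v(q)\le\int\varphi(q)\le\int\varphi(\bar q)=\int v(\bar q).$$
By (11), $\mathbb E[v(\bar X)]\ge\mathbb E[v(X)]$. Moreover, (1) and Fubini's theorem give
$$\mathbb E[\xi X]-\mathbb E[\xi\bar X]\ge\int_0^1\kappa\,(q-\bar q)=\int_{(0,1)}(G-\bar G)\,d(-\kappa)\ge0.$$
As $\mathrm{FSD}(Y)\subset\mathrm{SSD}(Y)$, this proves (b).

If $X$ is optimal with finite value, then so is $\bar X$, and (N) forces equality in the last display. The measure $d(-\kappa)$ has full support, so $G=\bar G$. Equality in (1) then gives $X=\bar X\in\mathrm{FSD}(Y)$. Hence the optimal sets agree.

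*Step 2: (b) implies (a).* Suppose (a) fails for $s,t,\theta$. Choose disjoint events on which $Y$ is close to $s$ and to $t$ respectively, with positive probabilities in the ratio $\theta:(1-\theta)$. Define $X$ by replacing $Y$ with its conditional mean on their union. Then $X\in\mathrm{SSD}(Y)$ by Jensen's inequality, and $\mathbb E[X]=\mathbb E[Y]$. By continuity we can arrange $\mathbb E[v(X)]=\mathbb E[v(Y)]+2\eta$ with $\eta>0$.

Take $\kappa(p)=1+(1-p)/n$ and $x_0=\mathbb E[Y]+2M/n$. Then $q_X(Z)$ is feasible under $\mathrm{SSD}(Y)$. Every $X'$ feasible under $\mathrm{FSD}(Y)$ satisfies $\int(q_{X'}-q_Y)\le2M/n$. Continuity and linear growth give a constant $C$ with $v(x)-v(y)\le\eta+C(x-y)$ whenever $y\le M$ and $x\ge y$. Hence
$$\mathbb E[v(X')]\le\mathbb E[v(Y)]+\eta+2CM/n,$$
and (b) fails for large $n$.

*Step 3: the ESQ constraint.* Let $X$ be feasible under $\mathrm{ESQ}(L,L\int_0^\alpha\kappa)$. Then $\mathbb E[\xi(X\wedge L)]=L\int_b^1\kappa$ for some $b\le\alpha$. If $b>0$, take expectations in
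$$(L\mathbf 1_{Z\ge b}-X\wedge L)(\kappa(b)-\xi)\ge0.$$
This gives $L(1-b)\ge\mathbb E[X\wedge L]$, which also holds for $b=0$. In particular, $b\le\mathbb P(X<L)$.

The wealth $\bar X=L\mathbf 1_{Z\ge b}+(q_X(Z)-L)^+$ lies in $\mathrm{VaR}(L,\alpha)$. By (1) applied to $(X-L)^+$, it costs no more than $X$. By (a),
$$\mathbb E[v(X\wedge L)]\le v(0)+\frac{v(L)-v(0)}{L}\,\mathbb E[X\wedge L]\le\mathbb E[v(\bar X\wedge L)].$$
With (11), this shows that the ESQ value is at most the VaR value. Conversely, a VaR optimum $X$ equals $q_X(Z)$ by (1) and (N). It therefore dominates $L\mathbf 1_{Z\ge\alpha}$ and satisfies the ESQ constraint. ∎

## Appendix C. Proof of Theorem 4

**Part i).** The set
$$\Pi=\{(L,\alpha)\in[0,D]\times[0,1]:L\mathbf 1_{Z\ge\alpha}\in\mathcal A\}$$
is compact and contains $(D,0)$. Convergence in probability implies a.e. convergence of quantile functions. Hence $\mathcal A^\circ=\bigcup_\Pi\mathrm{VaR}(L,\alpha)$ is closed, and it is a default constraint with
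$$\sigma_{\mathcal A^\circ}(k)=\min_{(L,\alpha)\in\Pi}L\int_\alpha^1k. \tag{12}$$

If the hulls agree, Theorem 2 gives a common optimum of $\mathcal A$ and $\mathcal A^\circ$. It lies in some $\mathrm{VaR}(L,\alpha)\subset\mathcal A$, so it is optimal there.

Conversely, fix a regular market and let $x_n\downarrow x^{\min}_{\mathcal A}$. Let $X_n$ be optimal for $x_n$ under both $\mathcal A$ and $\mathrm{VaR}(L_n,\alpha_n)$. Put $\delta_n=x_n-L_n\int_{\alpha_n}^1\kappa\ge0$. Any wealth of cost $\delta_n$ can be added to $L_n\mathbf 1_{Z\ge\alpha_n}$. So the unconstrained value at $\delta_n$ is at most $\mathbb E[u(X_n)]=V_{\mathcal A}(x_n)$, which tends to $0$. The unconstrained value is positive and nondecreasing on $(0,\infty)$, so $\delta_n\to0$.

Let $q_n=q_{X_n}\wedge D\in\mathcal Q_{\mathcal A}$ and $d_n=(L_n\wedge D)\mathbf 1_{[\alpha_n,1)}$. Then
$$0\le q_n-d_n\le q_{X_n}-L_n\mathbf 1_{[\alpha_n,1)},$$
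so $\int\kappa(q_n-d_n)\le\delta_n$. Along a subsequence, $q_n$ and $d_n$ converge in $L^1$ to the same function $L\mathbf 1_{[\alpha,1)}$. This limit lies in $\mathcal Q_{\mathcal A}$ and costs at most $x^{\min}_{\mathcal A}$. Thus $\sigma_{\mathcal A^\circ}(\kappa)=\sigma_{\mathcal A}(\kappa)$. By density and Lemma B.1, the hulls agree.

**Part iv), and sufficiency in ii) and iii).** Let $X^*$ be optimal under $\mathcal A=\mathcal A_R(M,\ell)$. It suffices to find $L\le M$ and $a\in[0,1]$ with
$$\mathrm{VaR}(L,a)\subset\mathcal A\qquad\text{and}\qquad X^*\in\mathrm{ESP}(L,aL). \tag{13}$$
Indeed, $\mathbb E[u(X^*)]$ is then at least the value under $\mathrm{VaR}(L,a)$. By Theorem 3, this equals the value under $\mathrm{ESP}(L,aL)$. So $X^*$ is optimal under the ESP constraint and, again by Theorem 3, under the VaR constraint.

Suppose $R$ has the form (7). Convexity gives $\beta(\epsilon+h)\ge\beta(\epsilon)+\beta(h)\ge\beta(\epsilon)+h$ for $h\ge0$. Hence the maximum defining $R(X^*\wedge M)$ is attained at some $t=L\le M$, and $L\ge\ell>0$. Then (13) holds with $a=\mathbb E[(L-X^*)^+]/L$.

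Suppose instead that $R=R_\mu$ with $w$ concave on $\{w>0\}$. Put $F(x)=\mathbb P(X^*<x)$ and $L=\sup\{x\le M:w(F(x))>0\}$, which is positive because $\ell>0$. Let $a=\frac1L\int_0^LF=\mathbb E[(L-X^*)^+]/L$. Jensen's inequality gives
$$\ell\le\int_0^Lw(F(x))\,dx\le Lw(a),$$
and (13) follows.

**Necessity in ii).** Let $\mathcal C=\{X\in L^\infty:R(X)\ge0\}$, and put
$$\mathcal E(t,\epsilon)=\{X\in L^\infty:\mathbb E[(t-X)^+]\le\epsilon\},\qquad S=\{(t,\epsilon)\in\mathbb R\times[0,\infty):\mathcal E(t,\epsilon)\subset\mathcal C\}.$$

*Step 1: $S$ is closed and convex.* For $X\in\mathcal E(t,\epsilon)$, $t'\in\mathbb R$ and $\epsilon'\ge0$, define
$$X^{t',\epsilon'}=t'-\frac{\epsilon'}{\epsilon}(t-X)^+\in\mathcal E(t',\epsilon'),$$
read as $t'$ when $\epsilon=0$. This is an affine, norm-continuous function of $(t',\epsilon')$, and $X^{t,\epsilon}=X\wedge t\le X$. The set $\mathcal C$ is convex, monotone and norm-closed, so $S$ is convex and closed.

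The same construction gives a stronger closure property:

(∗) *Suppose $(t_n,\epsilon_n)\to(t,\epsilon)$ along a subsequence, and $\mathcal C$ contains every element of $\mathcal E(t_n,\epsilon_n)$ that is at least $-n$. Then $(t,\epsilon)\in S$.*

Indeed, the variables $X^{t_n,\epsilon_n}$ are uniformly bounded, so they lie in $\mathcal C$ for large $n$. They converge in norm to $X\wedge t$.

*Step 2: $\mathcal C=\bigcup_{(t,\epsilon)\in S}\mathcal E(t,\epsilon)$.* Let $X\in\mathcal C$ and $N>\|X\|_\infty$. Let $\nu$ be a finitely supported probability measure on $(0,1]$, and put $k(p)=\nu((p,1])$.

For $n>N$, we have $X+n\in\mathcal A_R(n+N,n)$. Apply part i) and (12) with debt $D=n+N$. This gives $t_n\in[-n,N]$ and $a_n\in[0,1]$ with
$$R\big((n+t_n)\mathbf 1_{Z\ge a_n}\big)\ge n,\qquad(n+t_n)\int_{a_n}^1k\le\int_0^1k\,(q_X+n). \tag{14}$$
Put $\epsilon_n=a_n(n+t_n)$. Since $R\le\mathbb E$, the first inequality gives $0\le\epsilon_n\le t_n\le N$, and so $a_n\to0$. For large $n$ we have $k=1$ on $(0,a_n)$, and the second inequality becomes
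$$\int\big(t_np-\epsilon_n-G_X(p)\big)\,\nu(dp)\le0.$$

Let $X'\in\mathcal E(t_n,\epsilon_n)$ with $X'\ge-n$. By (3), $X'+n$ dominates $(n+t_n)\mathbf 1_{Z\ge a_n}$ in second order, so $X'\in\mathcal C$ by (14). By (∗), any limit point of $(t_n,\epsilon_n)$ lies in the compact convex set $S_N=S\cap[0,N]^2$. We have shown that, for every $\nu$,
$$\min_{(t,\epsilon)\in S_N}\int\big(tp-\epsilon-G_X(p)\big)\,\nu(dp)\le0.$$

Apply the minimax theorem to each finite set of levels $p$, and then use the compactness of $S_N$. This yields a single $(t,\epsilon)\in S_N$ with $tp-G_X(p)\le\epsilon$ for all $p\in[0,1]$. Since $\mathbb E[(t-X)^+]=\max_p\{tp-G_X(p)\}$, we get $X\in\mathcal E(t,\epsilon)$.

*Step 3: the representation.* The set $S$ contains $(0,0)$ and is stable under increasing $t$. Testing the constant $t-\epsilon$ shows that $t\ge\epsilon$ on $S$. By Step 1, $S=\{(t,\epsilon):t\ge\beta(\epsilon)\}$ for a function $\beta$ with the stated properties. Such a function is nondecreasing.

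By Step 2 and cash additivity, $R(X)\ge c$ holds if and only if $t\ge\beta(\mathbb E[(t+c-X)^+])$ for some $t$. This is (7).

If $R$ is coherent, then $\mathcal C$ and $S$ are cones. So $\beta(\epsilon)=\epsilon\beta(1)$ for $\epsilon>0$, and $R=\mathrm{AVaR}_\alpha$ with $\alpha=1/\beta(1)\in[0,1]$.

**Necessity in iii).** Suppose $w$ is not concave on $[0,t]$ for some $t$ with $w(t)>0$. Choose a point $\bar a$ at which $w$ lies strictly below its concave envelope on $[0,t]$. Since $w$ is upper semicontinuous, the envelope at $\bar a$ equals $\theta w(a_1)+(1-\theta)w(a_2)$ for some $a_1<\bar a<a_2\le t$ with $\bar a=\theta a_1+(1-\theta)a_2$.

Let $h(a)=A+B(t-a)$ be a supporting line of the envelope at $\bar a$. Then $h\ge w$ on $[0,t]$, with equality at $a_1$ and $a_2$ but not at $\bar a$. As $w$ is nonincreasing, $B>0$. Also $A\ge w(t)>0$.

Put $\ell=Dh(\bar a)\in(0,D)$ and $\mathcal A=\mathcal A_{R_\mu}(D,\ell)$. The function
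$$q=D\theta\,\mathbf 1_{[a_1,1)}+D(1-\theta)\,\mathbf 1_{[a_2,1)}$$
lies in $\mathcal Q_{\mathcal A}$, and $\int_0^tq=D(t-\bar a)$.

Now let $(L,a)\in\Pi$, so that $Lw(a)\ge\ell$. Then $w(a)\ge h(\bar a)>w(t)$, hence $a<t$. It follows that
$$BL(t-a)=Lh(a)-LA\ge Lw(a)-DA\ge\ell-DA=BD(t-\bar a).$$
Equality throughout would require $L=D$, $a=\bar a$ and $h(\bar a)=w(\bar a)$, which is false. The minimum in (12) is attained, so
$$\sigma_{\mathcal A^\circ}(\mathbf 1_{(0,t)})>\sigma_{\mathcal A}(\mathbf 1_{(0,t)}).$$
By Lemma B.1 and part i), $\mathcal A$ does not reduce to VaR. ∎
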